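\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist[enumerate]{leftmargin=2.2em,itemsep=0.2em,topsep=0.3em,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
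\newcommand{\Psucc}{P_{\mathrm{succ}}}
\newcommand{\Padm}{P_{\mathrm{succ}}^{\mathrm{adm}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sltwo}{\mathfrak{sl}_2}
\newcommand{\Nat}{\mathrm{Nat}}
\newcommand{\Orb}{\mathrm{Orb}}
\newcommand{\yields}{\rightsquigarrow}

\title{Undecidability of Zero-Error Quantum Channel Coding\\ with One Unentangled Input Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether one use of a quantum channel can transmit a bit without error is NP-hard. Entangled codewords can make this possible over many uses when it is impossible over one. In this work, we prove that the many-use problem is undecidable for memoryless channels of a fixed finite dimension, provided that one designated input qubit per use must be left unentangled. Equivalently, given a family of channels parametrized by the Bloch sphere, it is undecidable whether some finite tensor product of its members has a zero-error code. The Kraus operators lie in a fixed field with effective exact arithmetic, which contains six explicit transcendental numbers. Under the restriction, each of our channels either carries no perfect bit at any blocklength, or carries all but a constant number of its input qubits exactly. The proof encodes Horn clauses by quaternion algebras on products of elliptic curves and uses Hodge classes to exclude unintended codes. For unrestricted codewords, the same method realizes every monotone pattern of zero-error superactivation and proves a conjecture of Shirokov. Decidability for a single channel with unrestricted codewords remains open.
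\end{abstract}

\section{Introduction}
\label{sec:intro}

The most basic question of zero-error information theory is whether a noisy channel can carry any information perfectly. For a classical channel, the answer is visible in a single use: the zero-error capacity is positive exactly when two inputs have disjoint sets of possible outputs \cite{Shannon1956}.

For a quantum channel $\Phi$, let $\Psucc(\Phi,k)$ be the optimal average probability of transmitting one of $k$ classical messages. Deciding whether $\Psucc(\Phi,2)=1$ is NP-hard \cite{Delsol}. Nevertheless, each fixed blocklength can be handled algorithmically. Convergent semidefinite hierarchies approximate the success probability \cite{Delsol}, and the sum-of-squares hierarchy of Ta and Tran \cite{TaTran} converges quadratically in its level.

The zero-error capacity $C_0(\Phi)$ is positive when
\begin{equation}
 \Psucc(\Phi^{\otimes n},2)=1\qquad\text{for some }n\ge1.
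 \label{eq:positivity}
\end{equation}
If the codewords must be unentangled across channel uses, then \eqref{eq:positivity} reduces to $n=1$, because product states are orthogonal only if they are orthogonal in one factor. With entanglement, even two channels of vanishing zero-error capacity can jointly carry perfect information \cite{Duan,CCH,CubittSmith}. To rule out \eqref{eq:positivity}, one therefore needs a certificate valid for all tensor powers. This raises the question of whether such certificates can always be found by an algorithm.

\paragraph{Our approach and main results.}
We consider channels whose input consists of a \emph{control qubit} and a second finite-dimensional system. A codeword is \emph{admissible} if each of its control qubits is unentangled. The second systems may be entangled arbitrarily across uses, and the states of the control qubits may depend on the message. We write $\Padm$ for the optimal success probability with admissible codewords.

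Our main result, Theorem~\ref{thm:main}, gives a constant $c$ and a complete recursively enumerable set $H\subseteq\N$ with the following property. For every $d\ge2$, there is a computable sequence of channels $\Phi_m$, with input $\C^2\otimes\C^{cd}$ and a common output space, such that
\begin{equation}
\begin{aligned}
 m\in H&\ \Longrightarrow\ \Padm(\Phi_m^{\otimes n},d^{\,n})=1\quad\text{for some }n,\\
 m\notin H&\ \Longrightarrow\ \Padm(\Phi_m^{\otimes n},2)<1\quad\text{for every }n.
\end{aligned}
\label{eq:intro-main}
\end{equation}
In the first case, the code is an exact quantum error-correcting code. Thus positivity of the zero-error capacity with admissible codewords is undecidable, for both classical and quantum messages. Regarding the control qubit as a parameter gives the formulation in terms of channel families (Corollary~\ref{cor:undecidable}).

The result has two limitations. First, the second line of \eqref{eq:intro-main} says nothing about entangled control qubits, so we do not settle the decidability of \eqref{eq:positivity} itself. Second, the entries of the Kraus operators are algebraic over a field generated by six explicit transcendental numbers, and we do not prove the result for rational entries. Equality and sign are decidable in this field, and so is the coding problem at each fixed blocklength.

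The method also has consequences for unrestricted codewords (Theorem~\ref{thm:unrestricted}). Every monotone pattern of superactivation among finitely many channels occurs. Moreover, for every $n$, there are channels of arbitrarily large zero-error quantum capacity that cannot transmit even one classical bit perfectly in $n$ uses. The latter statement proves a conjecture of Shirokov \cite{Shirokov} in a stronger form.

\subsection{Technical overview}

\emph{From zero-error codes to zero divisors.}
A space of matrices is transitive if no pair of nonzero vectors is orthogonal with respect to all of its members. A channel has no zero-error code exactly when its confusability space is transitive. The multiplication table of an algebra without zero divisors is transitive. Hence we can control all tensor products of our spaces by controlling zero divisors in tensor products of algebras.

\emph{Elliptic curves as Boolean variables.}
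To each Legendre curve $E_\lambda$ we attach two algebras $\cD^+_\lambda$ and $\cD^-_\lambda$ whose tensor product has zero divisors. They play the roles of a variable and its negation. Sums of the associated matrix spaces act as disjunctions, and maximally entangled states implement modus ponens. The control qubit selects the value of $x$ in finitely many Horn clauses that describe an undecidable iteration on the integers. A halting computation then produces a code.

\emph{Excluding all other codes.}
A general code need not resemble a derivation. We show that any zero divisor would produce a Hodge class on a product of elliptic curves, subject to an integrality condition. The Hodge groups of non-isogenous curves act independently. This lets us assign weights to the curves according to an arbitrary truth assignment and rule out the class. The absence of any regularity requirement on the assignment is what allows it to describe a non-halting computation.

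\subsection{Related work}

\emph{Zero-error coding and undecidability.}
The confusability space is studied in \cite{DSW}, transitive spaces in \cite{DMR}, and their connection in \cite{ShirokovShulman}. The use of a maximally entangled state to pair a space with its orthogonal complement underlies the examples in \cite{DuanShi,Duan,CCH,CubittSmith}. The arguments of \cite{CCH,CubittSmith} control tensor powers by choosing generic subspaces. Our problem also involves special parameter values, since the sender chooses them. Shirokov \cite{Shirokov} showed that exact quantum codes can require arbitrarily many uses. He conjectured that the zero-error quantum capacity is unbounded among channels with no such code at blocklength $n$, and we know of no earlier proof. Decidability questions for channels were raised in \cite{WCP}. Undecidability is known for channels with memory \cite{ElkoussPG} and for a restricted entanglement-assisted one-shot zero-error task \cite{BMZ}. A recent preprint establishes uncomputability of the ordinary quantum capacity \cite{UncomputableQ}. These results do not address the existence of unassisted zero-error codes for memoryless noise.

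\emph{Division algebras and Hodge theory.}
Rowen and Saltman \cite{RowenSaltman} discovered that a tensor product of division algebras over an algebraically closed field can have zero divisors, with examples built from elliptic curves. Our pair $\cD_\lambda^\pm$ is an explicit instance of their phenomenon. Algebras of large index on products of elliptic curves go back to Gabber \cite{Gabber}. The Hodge-theoretic obstruction we use is due to Kresch, de Jong--Perry, and Hotchkiss \cite{Kresch,deJongPerry,Hotchkiss}; we include a proof of the case we need. Our two products of matrix spaces correspond to Manin's products of quadratic algebras \cite{Manin}. Our contribution is a pair of algebras for which the obstruction applies to every consistent tensor product, together with its use in channel coding.

\paragraph{Organization.}
Section~\ref{sec:background} states the problem and collects the tools. Section~\ref{sec:construction} constructs the channels and their codes. Section~\ref{sec:undecidability} excludes all other admissible codes and proves the main results. Appendix~\ref{app:index} proves the integrality lemma.

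\section{Background}
\label{sec:background}

\subsection{Basic notation}

All Hilbert spaces are finite dimensional, $\N=\{0,1,\ldots\}$, and $[k]=\{1,\ldots,k\}$. We write $M_{p,q}$ for the complex $p\times q$ matrices and $\sltwo$ for the traceless matrices in $M_{2,2}$. A \emph{domain} is a nonzero algebra, possibly noncommutative, without zero divisors.

The \emph{confusability space} of a channel $\Phi(\rho)=\sum_aK_a\rho K_a^\dagger$ is $S_\Phi=\Span\{K_a^\dagger K_b\}$. It satisfies $S_{\Phi\otimes\Psi}=S_\Phi\otimes S_\Psi$. Two pure inputs $\phi,\psi$ have orthogonal outputs if and only if $\bra\phi S_\Phi\ket\psi=\{0\}$ \cite{DSW}. The range of an isometry $V$ is an exact quantum code if and only if $V^\dagger S_\Phi V\subseteq\C I$ \cite{KL}. The zero-error capacities $C_0$ and $Q_0$ are the suprema of the rates of exact classical and quantum codes over all blocklengths.

Let $\theta_j=\exp\sqrt{p_j}$ for $j\in[6]$, where $p_j$ is the $j$th prime. These numbers are algebraically independent by the Lindemann--Weierstrass theorem. Let $\K$ be the algebraic closure of $\Q(\theta_1,\ldots,\theta_6)$ in $\C$. A nonzero rational polynomial does not vanish at the $\theta_j$, so its sign can be found by numerical approximation. Consequently, $\K\cap\R$ is a computable real closed field. First-order statements over $\R$ with parameters in this field are decidable by Tarski's theorem.

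\subsection{Problem statement}

Consider channels with inputs $\C^\nu\otimes A_i$, for $i\in[n]$. The factor $\C^\nu$ is the \emph{control}. A state of the joint input is \emph{admissible} if it is a mixture of pure states of the form
\[
 \ket{z_1}\otimes\cdots\otimes\ket{z_n}\otimes\ket\psi,
 \qquad z_i\in\C^\nu,\quad \psi\in A_1\otimes\cdots\otimes A_n.
\]
We use $\nu=2$, and also $\nu=1$, in which case every state is admissible. Define
\[
 \Padm(\Phi^{\otimes n},k)=\max\ \frac1k\sum_{i=1}^k\Tr\bigl[M_i\,\Phi^{\otimes n}(\rho_i)\bigr],
\]
where the maximum is over admissible states $\rho_i$ and arbitrary POVMs $(M_i)$.

\begin{problem}
\label{prob:main}
Given Kraus operators over $\K$ for a channel $\Phi$ with input $\C^2\otimes A$, decide whether $\Padm(\Phi^{\otimes n},2)=1$ for some $n$.
\end{problem}

We reduce from the following problem on integers.

\begin{fact}[Conway \cite{Conway}]
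\label{fact:conway}
There are $\kappa\ge1$ and $\alpha_r,\beta_r\in\N$, for $0\le r<\kappa$, such that the map $g:\N\to\N$ given by $g(\kappa x+r)=\alpha_rx+\beta_r$ makes
\[
 H=\{m\in\N:\ g^t(m)=1\text{ for some }t\ge0\}
\]
a complete recursively enumerable set.
\end{fact}

\subsection{Transitive spaces of matrices}
\label{sec:transitive}

A linear subspace $L\subseteq M_{p,q}$ is \emph{transitive} if $u^\top Lv\ne\{0\}$ for all nonzero $u\in\C^p$ and $v\in\C^q$. Its annihilator $L^\perp$ is taken with respect to the bilinear pairing $\Tr(X^\top Y)$. For $L'\subseteq M_{p',q'}$, define the \emph{disjunction}
\[
 L\vee L':=L\otimes M_{p',q'}+M_{p,q}\otimes L'.
\]
This operation is associative, with neutral element $\bot:=\{0\}\subseteq M_{1,1}$.

We write $L\yields L'$ if there are injective matrices $U,V$ with $U^\top LV\subseteq L'$. These relations can be composed and tensored. The space $L$ fails to be transitive exactly when $L\yields\bot$.

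\begin{lemma}
\label{lem:rules}
For all $L$ and $L'$, we have $L\otimes L'\yields L'$ and $L\otimes(L^\perp\vee L')\yields L'$.
\end{lemma}

\begin{proof}
For the first relation, insert fixed nonzero vectors in the first factor. For the second, put $\Omega_p=\sum_{i=1}^pe_i\otimes e_i$ and take $Uu=\Omega_p\otimes u$ and $Vv=\Omega_q\otimes v$. Then $U^\top(X\otimes Y\otimes Z)V=\Tr(X^\top Y)Z$. For $X\in L$, this vanishes if $Y\in L^\perp$ and belongs to $L'$ if $Z\in L'$.
\end{proof}

We say that $L\subseteq M_{p,q}$ is \emph{realized} in a $\C$-algebra $\cD$ if there are linearly independent $f_1,\ldots,f_p\in\cD$ and linearly independent $h_1,\ldots,h_q\in\cD$ such that
\[
 \bigl(\ell(f_ih_j)\bigr)_{i,j}\in L\qquad\text{for every linear functional }\ell\text{ on }\cD.
\]
Any subspace of $M_{p,q}$ containing $L$ is then also realized in $\cD$.

\begin{lemma}
\label{lem:realization}
Let $L$ and $L'$ be realized in $\cD$ and $\cD'$, respectively.
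\begin{enumerate}
\item If $\cD$ is a domain, then $L$ is transitive.
\item The space $L\otimes L'$ is realized in $\cD\otimes_\C\cD'$.
\item If $\iota:\cD\to\cD''$ is a conjugate-linear anti-isomorphism, then $L^\dagger$ is realized in $\cD''$.
\item The spaces $M_{p,q}$ and $\sltwo$ are realized in commutative polynomial rings.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the product $(\sum_iu_if_i)(\sum_jv_jh_j)$ is nonzero when $u,v\ne0$, so some functional does not vanish on it. For (ii), use tensor products of the given elements. On a tensor product of finite-dimensional subspaces, every functional is a sum of product functionals. For (iii), use the elements $\iota(h_j)$ and $\iota(f_i)$. For (iv), use distinct indeterminates for $M_{p,q}$, and use $f=(s,t)$ and $h=(t,-s)$ in $\C[s,t]$ for $\sltwo$.
\end{proof}

\subsection{Legendre curves}

For $\lambda\ne0,1$, the Legendre curve and its $j$-invariant are
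\[
 E_\lambda:\ y^2=s(s-1)(s-\lambda),
 \qquad
 j(\lambda)=\frac{256(\lambda^2-\lambda+1)^3}{\lambda^2(\lambda-1)^2}.
\]
Write $\lambda\sim\mu$ if $E_\lambda$ and $E_\mu$ are isogenous over $\C$. In that case, the modular equation shows that each of $j(\lambda),j(\mu)$ is integral over the ring generated by the other. A curve with complex multiplication has an algebraic integer as its $j$-invariant. For both facts, see \cite{Lang}.

The numbers $j(3),j(5),j(7)$ have denominators $9,25,441$. Hence $E_3,E_5,E_7$ are pairwise non-isogenous and have no complex multiplication. If $\lambda$ is transcendental, then $E_\lambda$ has no complex multiplication and is isogenous to none of these three curves.

\begin{lemma}
\label{lem:isogeny}
Let $c,c'$ be algebraic numbers. If $\theta_i+c\sim\theta_l+c'$, then $i=l$ and $c=c'$.
\end{lemma}

\begin{proof}
The two $j$-invariants are algebraically dependent, so $i=l$. Regard them as rational functions of $\theta_i$ over $\overline\Q$. By integrality, they have the same poles. Thus $\{-c,1-c\}=\{-c',1-c'\}$, which gives $c=c'$.
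\end{proof}

A \emph{Hodge class} on a complex abelian variety $X$ will mean a sum of rational classes of types $(p,p)$. The Hodge group of $X$ acts on $H^1(X,\Q)$ and fixes all Hodge classes in $H^*(X,\Q)=\bigwedge H^1(X,\Q)$.

\begin{fact}[Imai \cite{Imai}]
\label{fact:imai}
The Hodge group of a product of complex elliptic curves is the product of the Hodge groups of representatives of the isogeny classes that occur. Each factor acts diagonally on the curves in its class. For a curve $E$ without complex multiplication, the factor is $\mathrm{SL}(H^1(E,\Q))$.
\end{fact}

\section{The channel construction}
\label{sec:construction}

We first construct complementary spaces that represent a variable and its negation. We then assemble them into Horn clauses and convert the result into a channel.

\subsection{Two families of quaternion algebras}

For elements $f,h$ of a commutative ring $R$, let $(f,h)$ be the $R$-algebra generated by $I,J$ with $I^2=f$, $J^2=h$, and $IJ=-JI$. It is free of rank four. Over a field of characteristic zero, with $f,h\ne0$, its Brauer class is bimultiplicative and depends only on the square classes of $f$ and $h$. The class of $(f,1-f)$ is trivial \cite{GilleSzamuely}.

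Let $k$ be a field containing $\Q(\mathrm i)$, and let $\lambda\in k\setminus\{0,1\}$. Let $R_\lambda$ be the coordinate ring over $k$ of the product of the affine curves
\begin{equation}
 E_7\times E_\lambda\times E_5\times E_3,
 \label{eq:fourfold}
\end{equation}
with abscissas $s_1,s_2,s_3,s_4$ in this order. Taking tensor products over $R_\lambda$, define
\begin{equation}
\begin{aligned}
 \cD^+_\lambda&:=(s_1,\,s_2-1)\otimes(s_2,\,s_3-1)\otimes(s_3,\,s_4-1),\\
 \cD^-_\lambda&:=\bigl(s_1s_2,\ (s_2-1)(s_3-1)(s_4-1)\bigr)\otimes(s_3,\,s_4-1).
\end{aligned}
\label{eq:algebras}
\end{equation}
In a tensor product of such algebras over $k$, each factor has its own four curves. The product is a free module over the coordinate ring of the product of all these curves. Clearing denominators shows that it is a domain if and only if its extension to the function field is a division algebra.

\begin{lemma}
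\label{lem:zero-divisors}
The algebra $\cD^+_\lambda\otimes_k\cD^-_\lambda$ has zero divisors.
\end{lemma}

\begin{proof}
We work in the Brauer group of the function field, using primes for the coordinates of the second factor. Write square classes additively. Let $a_i,b_i$ denote the classes of $s_i,s_i-1$, and write a quaternion class as the product of its two arguments. Since $-1$ is a square, we have $a_ib_i=a_i'b_i'=0$.

Consider the generic points of the two copies of the $i$th curve, whose parameter we call $\mu$. Let $y=l(s)$ be the line through them and let $s''$ be the abscissa of its third intersection with the curve. Then
\[
 s(s-1)(s-\mu)-l(s)^2=(s-s_i)(s-s_i')(s-s'').
\]
Evaluating at $s=0$ and $s=1$ shows that $s''$ and $s''-1$ have square classes $a_i+a_i'$ and $b_i+b_i'$. The class of $(s'',s''-1)$ is trivial, so $a_ib_i'+a_i'b_i=0$.

Set $b_5=0$. Expanding modulo two and using these relations gives
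\begin{align*}
 \sum_{j=1}^4(a_j+a_1'+\cdots+a_j')(b_j+b_{j+1}+b_j')
 &=\sum_{j=1}^4a_j(b_j+b_{j+1})+\sum_{j=1}^4(a_jb_j'+a_j'b_j)+\sum_{i\le j}a_i'b_j'\\
 &=(a_1b_2+a_2b_3+a_3b_4)+(a_1'+a_2')(b_2'+b_3'+b_4')+a_3'b_4'.
\end{align*}
The last expression is the class of $\cD_\lambda^+\otimes_k\cD_\lambda^-$. This algebra has degree $2^5$, but it is Brauer equivalent to a product of four quaternion algebras. Its index is therefore at most $2^4$, and it is not a division algebra.
\end{proof}

\begin{proposition}
\label{prop:literals}
There are two finite lists of matrix-valued homogeneous polynomials in $(\lambda_0,\lambda_1)$ over $\Q(\mathrm i)$, all of one matrix size, with the following property. For every transcendental $\lambda=\lambda_1/\lambda_0\in\C$, their spans $L_\lambda^+$ and $L_\lambda^-$ satisfy
\[
 L_\lambda^-=(L_\lambda^+)^\perp,
\]
and $L_\lambda^\pm$ is realized in the complex algebra $\cD_\lambda^\pm$.
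\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:zero-divisors} over $k=\Q(\mathrm i)(t)$ with $\lambda=t$. Choose nonzero elements $f=\sum_if_i\otimes f_i'$ and $h=\sum_jh_j\otimes h_j'$ with $fh=0$, written with the fewest possible terms. Each of the four families is then linearly independent over $k$. Let $L^+$ consist of the matrices $(\ell(f_ih_j))$, where $\ell$ ranges over the $k$-linear functionals on $\cD_t^+$, and let $L^-=(L^+)^\perp$. For all $\ell,\ell'$,
\[
 \sum_{i,j}\ell(f_ih_j)\,\ell'(f_i'h_j')=(\ell\otimes\ell')(fh)=0.
\]
Hence every matrix $(\ell'(f_i'h_j'))$ lies in $L^-$. Choose bases of $L^\pm$ with polynomial entries and homogenize them. For transcendental $\lambda$, the substitution $t\mapsto\lambda$ embeds $k$ in $\C$, and all these properties are preserved by extension of scalars.
\end{proof}

At the remaining points $(\lambda_0,\lambda_1)$, we still define $L^\pm_\lambda$ as the spans of the lists. We will need no property of them there.

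\subsection{Horn clauses and a matrix pencil}
\label{sec:clauses}

For $j\in[6]$ and $x\in\C\cup\{\infty\}$, set
\begin{equation}
 \mu_j(x):=\theta_j+\frac1{x+j}.
 \label{eq:mu}
\end{equation}
We use two predicates. The symbol $\Nat(x)$ stands for the three \emph{atoms} $\mu_1(x),\mu_2(x),\mu_3(x)$, and $\Orb(x)$ stands for $\mu_4(x),\mu_5(x),\mu_6(x)$. Given $m\in\N$, consider the rules
\begin{equation}
\begin{gathered}
 {}\Rightarrow\Nat(0),\qquad \Nat(x)\Rightarrow\Nat(x+1),\qquad {}\Rightarrow\Orb(m),\qquad \Orb(1)\Rightarrow\bot,\\
 \Nat(x)\wedge\Orb(\kappa x+r)\Rightarrow\Orb(\alpha_rx+\beta_r)\qquad(0\le r<\kappa),
\end{gathered}
\label{eq:rules}
\end{equation}
with the constants of Fact~\ref{fact:conway}. Suppose that the left side of a rule has atoms $\lambda^{(1)},\ldots,\lambda^{(l)}$. For each atom $\lambda$ on its right side, form the \emph{clause}
\begin{equation}
 L^-_{\lambda^{(1)}}\vee\cdots\vee L^-_{\lambda^{(l)}}\vee L^+_\lambda.
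 \label{eq:clause}
\end{equation}
If the right side is $\bot$, form a single clause without the last term.

Put $x=z_1/z_0$. The homogeneous coordinates of every atom in \eqref{eq:rules} are either constant or linear in $z=(z_0,z_1)$. Let $L_{m,z}$ be the tensor product of all the clauses at $z\ne0$. By Proposition~\ref{prop:literals}, it is spanned by a finite list of homogeneous matrix polynomials in $z$. The matrix size, the length of the list, and the degrees can be taken independent of $m$. The coefficients lie in $\K$ and are computable from $m$.

\begin{lemma}
\label{lem:completeness}
If $m\in H$, then $L_{m,z^{(1)}}\otimes\cdots\otimes L_{m,z^{(n)}}\yields\bot$ for some $n\ge2$ and some nonzero $z^{(1)},\ldots,z^{(n)}$.
\end{lemma}

\begin{proof}
Call $L'$ derivable if $L\yields L'$ for some finite tensor product $L$ of spaces $L_{m,(1,x)}$ with $x\in\N$. Derivable spaces are closed under tensor products and under $\yields$. By the first part of Lemma~\ref{lem:rules}, every clause at $x\in\N$ is derivable. All its atoms are transcendental, so Proposition~\ref{prop:literals} applies to them. By the second part of Lemma~\ref{lem:rules}, if all $L^+_{\lambda^{(i)}}$ in \eqref{eq:clause} are derivable, then so is $L^+_\lambda$, or $\bot$ when the last term is absent.

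Induction now derives the spaces $L^+$ for the atoms of $\Nat(x)$ for all $x\in\N$, and then for the atoms of $\Orb(g^t(m))$ for all $t$. If $m\in H$, this gives $\Orb(1)$ and hence $\bot$. An extra factor can be added to ensure $n\ge2$.
\end{proof}

A \emph{pencil} $\cG$ on $\C^\nu$ is a finite list of matrices $G_a(z)=\sum_{j=0}^{\nu-1}z_jG_{a,j}$ of one size. We write $\cG_z$ for their span at $z$. The next lemma is the reason that a single control qubit suffices.

\begin{lemma}
\label{lem:linearization}
There are an integer $e$ and pencils $\cG^m$ on $\C^2$, computable from $m$ and of fixed size and length, such that for every $z\ne0$,
\[
 M_{e+1,1}\otimes L_{m,z}\subseteq\cG^m_z
 \qquad\text{and}\qquad
 \cG^m_z\yields L_{m,z}.
\]
\end{lemma}

\begin{proof}
Replace each spanning matrix of lower degree by its two multiples with suitable powers of $z_0$ and $z_1$. We may thus assume that $L_{m,z}$ is spanned by matrices $F_a(z)=\sum_{j=0}^ez_0^{e-j}z_1^jF_{a,j}$ of one degree $e\ge1$. Let $\delta_0,\ldots,\delta_e$ be the standard column vectors in $\C^{e+1}$. The pencil consists of
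\[
 z_0\sum_j\delta_j\otimes F_{a,j},\qquad
 z_1\sum_j\delta_j\otimes F_{a,j},\qquad
 (z_1\delta_j-z_0\delta_{j+1})\otimes X\quad(0\le j<e),
\]
where $X$ ranges over the matrix units. Put $\omega=(z_0^{e-j}z_1^j)_{j=0}^e$. The vectors $z_1\delta_j-z_0\delta_{j+1}$ span the annihilator of $\omega$. Therefore
\[
 \cG^m_z=\{Y:\ (\omega^\top\otimes I)Y\in L_{m,z}\},
\]
which gives both assertions.
\end{proof}

\subsection{From pencils to channels}

Let $\cG$ be a pencil of $p\times q$ matrices on $\C^\nu$, and let $d\ge2$. The input space of our channel is
\[
 \C^\nu\otimes(\C^p\otimes\C^q)\otimes(\C^2\otimes\C^2)\otimes\C^d.
\]
We call the four parts the control, the pilot, the two link qubits, and the data. Let $\Pi:\C^p\otimes\C^q\to\C^q\otimes\C^p$ be the swap. On the control and the pilot, define
\[
 N_{ab}:=\sum_{i,j}\ket i\!\bra j\otimes\bigl(G_{a,j}\otimes G_{b,i}^\dagger\bigr)\Pi.
\]
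Then $N_{ab}^\dagger=N_{ba}$, and for control vectors $y,z$,
\begin{equation}
 \bra yN_{ab}\ket z=\bigl(G_a(z)\otimes G_b(y)^\dagger\bigr)\Pi.
 \label{eq:compression}
\end{equation}
Set
\begin{equation}
 S_0:=\Span\{N_{ab}\}\otimes\sltwo\otimes\sltwo\otimes M_{d,d}.
 \label{eq:S0}
\end{equation}
This space is closed under adjoints. Take the Hermitian real and imaginary parts of its product generators and divide them by a sufficiently large integer. This gives Hermitian contractions $T_1,\ldots,T_r$ spanning $S_0$. Let $\Phi[\cG]$ be the channel with Kraus operators
\[
 K_{l,\pm}=\ket{l,\pm}\otimes\sqrt{\frac{I\pm T_l}{2r}},\qquad l\in[r],
\]
where the flags $\ket{l,\pm}$ are orthonormal. Its confusability space is $\C I+S_0$. If $\cG$ has entries in $\K$, then the Kraus operators have entries in $\K$ and are computable from $\cG$.

\begin{proposition}
\label{prop:channel}
Let $\cG^{(1)},\ldots,\cG^{(n)}$ be pencils on $\C^\nu$ and let $\Psi=\bigotimes_i\Phi[\cG^{(i)}]$.
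\begin{enumerate}
\item Suppose that $n\ge2$ and $\bigotimes_i\cG^{(i)}_{z^{(i)}}\yields\bot$ for some nonzero $z^{(i)}$. Then $\Psi$ has an exact quantum code of dimension $d^{\,n}$, all of whose states are admissible.
\item Suppose that, for all nonzero $y^{(i)},z^{(i)}$, the space
\begin{equation}
 \bigotimes_{i=1}^n\Bigl(\cG^{(i)}_{z^{(i)}}\otimes\bigl(\cG^{(i)}_{y^{(i)}}\bigr)^\dagger\otimes\sltwo\otimes\sltwo\otimes M_{d,d}\Bigr)
 \label{eq:test-space}
\end{equation}
is transitive. Then no two admissible states have orthogonal outputs under $\Psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Normalize the $z^{(i)}$, and choose unit vectors $u,v$ with $u^\top Gv=0$ for all $G\in\bigotimes_i\cG^{(i)}_{z^{(i)}}$. Prepare the controls in the states $z^{(i)}$ and the pilots jointly in $\bar u\otimes v$. Prepare a Bell pair on the second link qubit of use $i$ and the first link qubit of use $i+1$, cyclically. Let $V$ be the isometry that adjoins this fixed state to the $n$ data systems.

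The space $S_\Psi$ is spanned by products with a product generator of \eqref{eq:S0} at the uses in some set $J\subseteq[n]$ and the identity elsewhere. If $J$ is empty, the compression by $V$ is the identity. If $J$ is nonempty and proper, there is $i\in J$ with $i+1\notin J$, cyclically. The corresponding Bell pair contributes the trace of an element of $\sltwo$, which is zero. If $J=[n]$, then \eqref{eq:compression} shows that the controls and pilots contribute $(u^\top Gv)\overline{(u^\top G'v)}=0$, with $G,G'\in\bigotimes_i\cG^{(i)}_{z^{(i)}}$. Thus $V^\dagger S_\Psi V\subseteq\C I$.

(ii) If two admissible states have orthogonal outputs, then so do any two of their pure admissible components, one from each. Write these as $\bigotimes_i\ket{y^{(i)}}\otimes\ket\phi$ and $\bigotimes_i\ket{z^{(i)}}\otimes\ket\psi$. They are orthogonal with respect to the tensor product of the spaces $S_0$. By \eqref{eq:compression}, the compression of this product to the chosen controls is \eqref{eq:test-space}, multiplied on the right by the invertible swaps. This contradicts transitivity.
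\end{proof}

\section{Undecidability}
\label{sec:undecidability}

Lemmas~\ref{lem:completeness} and~\ref{lem:linearization} and Proposition~\ref{prop:channel} give a code when $m\in H$. It remains to prove that \eqref{eq:test-space} is always transitive when $m\notin H$.

\medskip
\noindent\textbf{Difficulties in excluding codes.}
The sender may use every clause arbitrarily often and entangle the pilots in any way. The sender may also choose values of $x$ that are not integers, including values at which two curves become isogenous. Theorem~\ref{thm:domain} resolves the first difficulty. The use of three atoms per predicate resolves the second.

\subsection{Hodge certificates for all tensor products}

On a complex Legendre curve, the functions $s$, $s-1$, and $s(s-1)$ have even divisors and are not squares. Hence $s$ and $s-1$ define unramified double covers whose classes form a basis of $H^1(E_\lambda,\Z/2)$. For each $\lambda$, lift these classes to a basis $a,b$ of $H^1(E_\lambda,\Z)$. We use the same lift on all copies of that curve.

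The following lemma is a special case of the obstruction in \cite{Kresch,deJongPerry,Hotchkiss}. It is proved in Appendix~\ref{app:index}.

\begin{lemma}
\label{lem:index}
Let $X$ be a complex abelian variety. For $l\in[N]$, let $f_l,h_l$ be nonzero rational functions with even divisors, and let $\xi_l,\eta_l\in H^1(X,\Z)$ lift the classes of their double covers. Put $B=\sum_l\xi_l\wedge\eta_l$. If $\bigotimes_l(f_l,h_l)$ has index $\varrho$ over $\C(X)$, then there is a Hodge class $v$ with degree-zero component $\varrho$ such that
\[
 e^{B/2}\,v\in H^*(X,\Z).
\]
\end{lemma}

\begin{definition}
An \emph{assignment} is a set $\cT$ of real transcendental numbers whose Legendre curves are pairwise non-isogenous. Its elements are \emph{true}. A number $\mu\in\C$ is \emph{false} if it is transcendental and $\mu\not\sim\lambda$ for all $\lambda\in\cT$.
\end{definition}

\begin{theorem}
\label{thm:domain}
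Fix an assignment. Every finite tensor product over $\C$ of algebras $\cD^+_\lambda$ with $\lambda$ true and $\cD^-_\mu$ with $\mu$ false is a domain. Repetitions are allowed.
\end{theorem}

\begin{proof}
Let $X$ be the product of the projective fourfolds \eqref{eq:fourfold}, one for each factor. Let $N$ be the total number of quaternion algebras and let $\varrho$ be the index of their product over $\C(X)$. It suffices to prove that $2^N$ divides $\varrho$. Take $v$ from Lemma~\ref{lem:index}. By \eqref{eq:algebras}, we may choose $B$ to be the sum, over the factors, of the classes
\[
 B^+=a_1b_2+a_2b_3+a_3b_4,\qquad
 B^-=(a_1+a_2)(b_2+b_3+b_4)+a_3b_4.
\]
Here products are exterior products, and each factor has its own eight generators.

Assign the number $w=3$ to $E_7$, the number $w=2$ to each true curve, and $w=1$ to $E_5$. Assign $w=0$ to $E_3$ and to the false curves. On each curve, give $a$ weight $w$ and $b$ weight $-w$. The distinct curves with $w\ne0$ have no complex multiplication, are pairwise non-isogenous, and are not isogenous to any curve with $w=0$. By Fact~\ref{fact:imai}, the transformations $a\mapsto t^wa$, $b\mapsto t^{-w}b$ belong to the Hodge group of $X$. Consequently, every monomial occurring in $v$ has total weight zero.

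Now set some generators to zero: $b_1,a_4$ in each positive factor, and $b_1,a_2,b_3,a_4$ in each negative factor. This is a homomorphism of exterior algebras that preserves integrality. In a positive factor, $e^{B^+/2}$ becomes
\[
 \bigl(1+\tfrac12a_1b_2\bigr)\bigl(1+\tfrac12a_2b_3\bigr)\bigl(1+\tfrac12a_3b_4\bigr).
\]
Each of the three pairs has weight one. In a negative factor, $e^{B^-/2}$ becomes
\[
 1+\tfrac12(a_1b_2+a_1b_4+a_3b_4)+\tfrac14a_1b_2a_3b_4,
\]
whose monomials have weights $0,3,3,1,4$. In both cases, the product of all remaining generators is the unique monomial of largest weight.

Let $\Theta$ be the product of all remaining generators over all factors. It follows that $\Theta$ is the unique monomial of largest weight in the image of $e^{B/2}$, and its coefficient is $\pm2^{-N}$. Since $v$ has weight zero, no other monomial can be multiplied by a term of $v$ to give $\Theta$. The coefficient of $\Theta$ in the image of $e^{B/2}v$ is therefore $\pm\varrho\,2^{-N}$. This coefficient is an integer, as required.
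\end{proof}

Call a matrix space \emph{valid} for an assignment if it is realized in a tensor product of polynomial rings and algebras allowed by Theorem~\ref{thm:domain}.

\begin{corollary}
\label{cor:valid}
For a fixed assignment, valid spaces are transitive and are closed under tensor products, adjoints, and enlargement. The spaces $M_{p,q}$ and $\sltwo$ are valid. A disjunction is valid if one of its terms is $L^+_\lambda$ with $\lambda$ true or $L^-_\mu$ with $\mu$ false.
\end{corollary}

\begin{proof}
A polynomial ring over a domain is a domain. Conjugating coefficients, fixing the generators, and reversing products gives a conjugate-linear anti-isomorphism $\cD^\pm_\lambda\to\cD^\pm_{\bar\lambda}$. Since the true numbers are real, complex conjugation preserves both truth and falsity. The assertions now follow from Lemma~\ref{lem:realization}, Proposition~\ref{prop:literals}, and Theorem~\ref{thm:domain}. For the last one, note that a disjunction contains the tensor product of any one term with full matrix spaces.
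\end{proof}

\subsection{The assignment of a non-halting computation}

Let $O=\{g^t(m):t\ge0\}$ and define
\[
 \cT_m:=\{\mu_j(x):j\in\{1,2,3\},\ x\in\N\}\ \cup\ \{\mu_j(x):j\in\{4,5,6\},\ x\in O\}.
\]
This is an assignment by Lemma~\ref{lem:isogeny}.

\begin{lemma}
\label{lem:false-atom}
Let $x\in\C\cup\{\infty\}$. If $x\notin\N$, then some atom of $\Nat(x)$ is false for $\cT_m$. If $x\notin O$, then some atom of $\Orb(x)$ is false for $\cT_m$.
\end{lemma}

\begin{proof}
Let $J$ be the set of three indices of the predicate. Suppose first that $x$ is algebraic or $x=\infty$. Choose $j\in J$ with $x\ne-j$. Then $\mu_j(x)$ is $\theta_j$ plus an algebraic number, so it is transcendental. By Lemma~\ref{lem:isogeny}, a relation $\mu_j(x)\sim\mu_l(x')$ with $\mu_l(x')\in\cT_m$ forces $l=j$ and $x'=x$. The hypothesis excludes this, so $\mu_j(x)$ is false.

Now let $x$ be transcendental, and suppose that none of the three atoms is false. For each $j\in J$, the number $\mu_j(x)$ is then algebraic over $\Q(\theta_l)$ for some $l$ depending on $j$. By \eqref{eq:mu}, $x$ is algebraic over $\Q(\theta_j,\theta_l)$. Extend the derivations $\partial_i=\partial/\partial\theta_i$ to $\K$. At most two of them are nonzero on $x$.

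We claim that $\partial_jx\ne0$ for every $j\in J$, which is a contradiction. If $l=j$, then $x$ is transcendental and algebraic over $\Q(\theta_j)$, so $\partial_jx\ne0$. If $l\ne j$, then
\[
 0=\partial_j\mu_j(x)=1-\frac{\partial_jx}{(x+j)^2},
\]
which gives the same conclusion.
\end{proof}

\begin{theorem}
\label{thm:main}
There is a constant $c$ with the following property. For every $d\ge2$, there is a computable sequence of channels $(\Phi_m)_{m\in\N}$, with input $\C^2\otimes\C^{cd}$, a common output space, and Kraus operators over $\K$, such that:
\begin{enumerate}
\item If $m\in H$, then for some $n$ the channel $\Phi_m^{\otimes n}$ has an exact quantum code of dimension $d^{\,n}$ consisting of admissible states. In particular, $\Padm(\Phi_m^{\otimes n},d^{\,n})=1$.
\item If $m\notin H$, then $\Padm(\Phi_m^{\otimes n},2)<1$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
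Take $\Phi_m=\Phi[\cG^m]$, with the pencil of Lemma~\ref{lem:linearization}. If its matrices have size $p\times q$, then $c=4pq$. The dimensions do not depend on $m$, and the Kraus operators are computable from $m$. Part (i) follows from Lemmas~\ref{lem:completeness} and~\ref{lem:linearization} and Proposition~\ref{prop:channel}(i).

Suppose that $m\notin H$. Interpret $\Nat$ as membership in $\N$ and $\Orb$ as membership in $O$. Since $1\notin O$, all the rules \eqref{eq:rules} hold for every $x\in\C\cup\{\infty\}$. Thus, in each rule, either a premise fails or the conclusion holds. In the first case, Lemma~\ref{lem:false-atom} supplies a false atom on the left; when $x\notin\N$ and the rule involves $x$, we take it from $\Nat(x)$. In the second case, all atoms on the right are true.

By Corollary~\ref{cor:valid}, every clause is valid for $\cT_m$ at every $z\ne0$. Hence $L_{m,z}$ is valid, and so is $\cG^m_z$ by Lemma~\ref{lem:linearization}. Every space \eqref{eq:test-space} is therefore valid and transitive. By Proposition~\ref{prop:channel}(ii), no two admissible states have orthogonal outputs. The maximum defining $\Padm$ is attained, so it is less than one.
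\end{proof}

For a channel $\Phi$ with a control qubit and a unit vector $z\in\C^2$, write $\Phi^z(\rho):=\Phi(\ket z\!\bra z\otimes\rho)$.

\begin{corollary}
\label{cor:undecidable}
For channels over $\K$ of a suitable fixed input and output dimension, the following problems are complete among the recursively enumerable problems, and hence undecidable:
\begin{enumerate}
\item Problem~\ref{prob:main};
\item deciding whether $C_0(\Phi^{z^{(1)}}\otimes\cdots\otimes\Phi^{z^{(n)}})>0$ for some $n$ and some $z^{(1)},\ldots,z^{(n)}$;
\item the same problem with $Q_0$ in place of $C_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
At a fixed blocklength, the existence of a code is a first-order statement over $\R$ with parameters in $\K\cap\R$. All three problems are therefore recursively enumerable. The code in Proposition~\ref{prop:channel}(i) uses fixed control states, so it is a code for a product of channels $\Phi^z$. Conversely, a code for any such product gives admissible codewords for a power of $\Phi$. Hence Theorem~\ref{thm:main} with $d=2$ reduces $H$ to each problem.
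\end{proof}

In particular, the least blocklength of an admissible zero-error code has no computable upper bound in terms of the channel. Furthermore, no sound and recursively enumerable family of certificates covers all negative instances of Problem~\ref{prob:main}. This applies to any effective hierarchy of sum-of-squares certificates that tensorize.

\subsection{Superactivation with unrestricted codewords}

With finitely many clauses, no control is needed. The following results therefore concern the usual zero-error capacities.

\begin{theorem}
\label{thm:unrestricted}
Let $d\ge2$.
\begin{enumerate}
\item Let $\cU$ be an upward closed family of nonempty subsets of $[k]$. There are channels $\Phi_1,\ldots,\Phi_k$ such that, for every nonempty $I\subseteq[k]$, the product $\Phi_I=\bigotimes_{i\in I}\Phi_i$ satisfies
\[
 Q_0(\Phi_I)\ge|I|\log_2d\quad\text{if }I\in\cU,
 \qquad
 C_0(\Phi_I)=0\quad\text{if }I\notin\cU.
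\]
\item For every $n\ge1$, there is a channel $\Phi$ of input dimension $c_nd$, where $c_n$ depends only on $n$, such that
\[
 \Psucc(\Phi^{\otimes n},2)<1\qquad\text{and}\qquad Q_0(\Phi)\ge\log_2d.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We regard a matrix space as a pencil with $\nu=1$. Given distinct atoms $\lambda_1,\ldots,\lambda_s\in\theta_1+\N$, form the \emph{chain} of $s+1$ clauses
\[
 W_0=L^+_{\lambda_1},\qquad
 W_l=L^-_{\lambda_l}\vee L^+_{\lambda_{l+1}}\quad(0<l<s),\qquad
 W_s=L^-_{\lambda_s}.
\]
For $s=0$, the chain is the single clause $\bot$. Lemma~\ref{lem:rules} gives $W_0\otimes\cdots\otimes W_s\yields\bot$. If $W_l$ is omitted, declare $\lambda_1,\ldots,\lambda_l$ true. The other atoms are false by Lemma~\ref{lem:isogeny}, and all remaining clauses are valid.

(i) For each $J\in\cU$, take a chain of $|J|$ clauses with its own atoms, and give one clause to each member of $J$. Let $L_i$ be the tensor product of the clauses given to $i$, with the empty product equal to $M_{1,1}$. Put $\Phi_i=\Phi[L_i]$. If $I\in\cU$, apply Proposition~\ref{prop:channel}(i) to $\Phi_I^{\otimes2}$. If $I\notin\cU$, then $I$ misses a clause of every chain. A single assignment therefore makes all $L_i$ with $i\in I$ valid. Corollary~\ref{cor:valid} and Proposition~\ref{prop:channel}(ii) apply to every power of $\Phi_I$.

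(ii) Take a chain with $s=2n$. Tensor its two end clauses with full matrix spaces so that all clauses have the same size. Let $\delta_0,\ldots,\delta_s$ be the standard column vectors, and put $L=\sum_l\delta_l\otimes W_l$ and $\Phi=\Phi[L]$. Since $L\yields W_l$ for every $l$, we have $L^{\otimes(2n+1)}\yields\bot$. Proposition~\ref{prop:channel}(i) gives the bound on $Q_0$.

For $n$ uses, the space \eqref{eq:test-space} consists of block matrices whose blocks vary independently. Each block space involves at most $2n$ of the $2n+1$ clauses or their adjoints, so it is valid for some assignment and hence transitive. Given two nonzero vectors, choose a nonzero block of each. The corresponding block space pairs them nontrivially. Thus \eqref{eq:test-space} is transitive, and Proposition~\ref{prop:channel}(ii) applies.
\end{proof}

\appendix

\section{The index and integral cohomology}
\label{app:index}

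\begin{proof}[Proof of Lemma~\ref{lem:index}]
Write $X=V/\Lambda$, and regard $\xi_l,\eta_l$ as real linear forms on $V$ that are integral on $\Lambda$. Let $\pi:X\to X$ be multiplication by two. It is the quotient map for the free translation action of $\Gamma=\frac12\Lambda/\Lambda$. For $\gamma\in\frac12\Lambda$, put $p_l(\gamma)=2\xi_l(\gamma)$ and $q_l(\gamma)=2\eta_l(\gamma)$. These are integers, and their parities depend only on the class of $\gamma$ in $\Gamma$. By the definition of the classes of the double covers, $\pi^*f_l=F_l^2$ and $\pi^*h_l=H_l^2$ for rational functions satisfying
\[
 F_l(z+\gamma)=(-1)^{p_l(\gamma)}F_l(z),\qquad
 H_l(z+\gamma)=(-1)^{q_l(\gamma)}H_l(z).
\]

\medskip
\noindent\textbf{An equivariant sheaf of rank $\varrho$.}
Let $\mathsf X_l,\mathsf Z_l$ be the Pauli matrices on the $l$th factor of $W=(\C^2)^{\otimes N}$. Send the generators of $(f_l,h_l)$ to $F_l\mathsf X_l$ and $H_l\mathsf Z_l$, and embed the center by $\pi^*$. This gives a splitting representation of the algebra on $\C(X)\otimes W$. Its image commutes with the operators
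\[
 (U_\gamma\sigma)(z)=\Bigl(\prod_l\mathsf X_l^{q_l(\gamma)}\mathsf Z_l^{p_l(\gamma)}\Bigr)\sigma(z+\gamma),\qquad\gamma\in\Gamma.
\]
They satisfy $U_\gamma U_{\gamma'}=\epsilon(\gamma,\gamma')U_{\gamma+\gamma'}$, where
\[
 \epsilon(\gamma,\gamma')=(-1)^{\sum_lp_l(\gamma)q_l(\gamma')}.
\]
Let $\widetilde\Gamma$ be the central extension of $\Gamma$ by $\{\pm1\}$ defined by $\epsilon$.

A primitive idempotent of a central simple algebra of index $\varrho$ has rank $\varrho$ in a splitting representation. Its range is a subspace of $\C(X)\otimes W$ preserved by all $U_\gamma$. Intersecting it with $\mathcal O_X\otimes W$ gives a $\widetilde\Gamma$-equivariant coherent sheaf $\cF$ of rank $\varrho$, on which the central sign acts as $-1$. Since $X$ is smooth and projective and $\widetilde\Gamma$ is finite, $\cF$ has a finite equivariant resolution by vector bundles $\cF_i$. Passing to eigenbundles, we may assume that the central sign acts as $-1$ on each $\cF_i$.

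\medskip
\noindent\textbf{A topological line bundle with the same cocycle.}
For $\gamma\in\frac12\Lambda$, define a map of $V\times\C$ by
\[
 \tau_\gamma(z,t)=\Bigl(z+\gamma,\ \exp\Bigl(4\pi\mathrm i\sum_l\xi_l(\gamma)\eta_l(z)\Bigr)t\Bigr),
\]
where $\pi$ in the exponent is the usual constant. Direct substitution gives $\tau_\gamma\tau_{\gamma'}=\epsilon(\gamma,\gamma')\tau_{\gamma+\gamma'}$, and $\epsilon=1$ if either argument lies in $\Lambda$. The quotient by $\Lambda$ is therefore a $\widetilde\Gamma$-equivariant topological line bundle $\mathcal M$ on $X$, with the central sign acting as $-1$. Its factor of automorphy gives $c_1(\mathcal M)=\pm2B$. Replacing $\mathcal M$ by its dual if necessary, assume $c_1(\mathcal M)=2B$.

\medskip
\noindent\textbf{Descent.}
The central sign acts trivially on $\cF_i\otimes\mathcal M$, so these bundles descend along $\pi$. Let $\zeta\in K^0_{\mathrm{top}}(X)$ be the alternating sum of the descended bundles. Then
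\[
 \pi^*\operatorname{ch}(\zeta)=e^{2B}\operatorname{ch}(\cF).
\]
The map $\pi^*$ is multiplication by $2^j$ on $H^j(X,\Q)$. Hence $\operatorname{ch}(\zeta)=e^{B/2}v$, where $v=(\pi^*)^{-1}\operatorname{ch}(\cF)$. Since $\cF$ is algebraic of rank $\varrho$, the class $v$ is a Hodge class with degree-zero component $\varrho$. Finally, the ring $K^0$ of a real torus is generated by line bundles pulled back from two-dimensional coordinate tori. Their Chern characters have the form $1+c_1$. Thus $\operatorname{ch}(\zeta)$ is integral.
\end{proof}

\end{document}
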